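# Compressed Sensing under Relative Matrix Uncertainty: Optimum Variance Profiles for Very Sparse Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

When the matrix used in compressed sensing is imperfectly known, the reconstruction error has a floor even without additive noise, and more measurements are needed to approach it. Krzakala, Mézard and Zdeborová computed both effects for iid matrices. We ask how much is gained by choosing the variance of every entry freely, when all entries keep the same relative uncertainty $\eta$. We give two answers for Gauss–Bernoulli signals of density $\rho$, measured at rate $\alpha$ without additive noise.

First, we bound the mean-squared error of every such design from below, and find the optimum to leading order when $\rho\to0$ and $\alpha/\rho\to\infty$. The best non-adaptive design then lowers the iid floor $\eta\rho^2/\alpha$ by a factor between $\frac\pi2(1+\eta)$ and $\frac\pi2(1+2\eta)$. Second, for $\alpha=c\rho$, we compute the best non-adaptive relative error in the limit $\rho\to0$ followed by $\eta\to0$. It is an explicit function of $c$, asymptotic to $e^{-\pi^2c/6}$, whereas iid matrices have relative error 1. This second gain provably requires a very large dynamic range.

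## 1. Introduction

A compressed sensing device never implements exactly the matrix that its decoder uses. Bounds for this situation were obtained in [2, 3], and a message passing algorithm in [4]. Krzakala, Mézard and Zdeborová [1] used the replica method to find the Bayes-optimal mean-squared error (MSE) for iid matrices. They found an error floor, and a threshold beyond which no decoder is useful. For iid matrices the uncertainty acts as additive Gaussian noise, and the replica formula for such noise has since been proved [5, 6].

The conclusion of [1] proposes seeded matrices, whose entries have unequal variances, to help the algorithm reach the iid optimum. If the uncertainty of an entry scales with its size, however, unequal variances can change the optimum itself, because the noise in a measurement then depends on which components it involves. To our knowledge, the best choice has not been determined. The Cramér–Rao bounds of [7, 8] concern a given matrix with errors of equal variance, and in [9] the multiplicative noise acts on the signal.

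We have two aims. The first is the floor. In the sparse, well-sampled regime, and for small $\eta$, we show that it can be lowered by a factor $\pi/2$ and no more. The gain is obtained without adaptivity, from entries with truncated Cauchy tails. The second is the sampling rate. As the density and then the uncertainty tend to zero, the number of non-adaptive measurements per non-zero component needed for a small relative error $\epsilon$ is asymptotic to $(6/\pi^2)\ln(1/\epsilon)$. For iid matrices no bounded number suffices.

Several ideas come from elsewhere. Heavy-tailed weights are used to sketch and sample vectors in [10, 11], and for sparse recovery in [12]. Measurements that reveal the first active item of an ordered list appear in tropical and cascaded group testing [13, 14]. Counting hidden items with a correlation inequality is a group testing argument [15, 16]. We also use the van Trees method [17], a classical perfect bin packing [18], and Le Cam's one-step estimator.

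## 2. Definitions

The components of $\mathbf s\in\mathbb R^N$ are iid. Each is standard Gaussian ("active") with probability $\rho$, and zero otherwise. We write $S$ for the support, and set
$$K=\rho N,\qquad M=\lfloor\alpha N\rfloor,\qquad c=\alpha/\rho,\qquad \kappa=2+1/\eta ,$$
with $\eta>0$. Inside expectations, $x$ is a standard Gaussian variable, and $m_p=\mathbb E|x|^p$.

A *profile* is an $M\times N$ array $a_{\mu i}\ge0$ known to the decoder. The entries $F^0_{\mu i}$ and $X_{\mu i}$ are independent centred Gaussians of variance $a_{\mu i}$. The decoder sees $\mathbf F^0\mathbf s$ and
$$\mathbf F'=(\mathbf F^0+\sqrt\eta\,\mathbf X)/\sqrt{1+\eta}.$$
The flat profile $a_{\mu i}=1/N$ is the model of [1] without additive noise. Giving $\mathbf X$ the same profile as $\mathbf F^0$ is what we mean by *relative* uncertainty. Our lower bounds remain valid with additive noise, which the decoder could add itself.

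Put $F'_{\mu i}=\sqrt{a_{\mu i}}\,G_{\mu i}$ and $\mathbf y=\sqrt{1+\eta}\,\mathbf F^0\mathbf s$. Then
$$y_\mu=\sum_i\sqrt{a_{\mu i}}\,(G_{\mu i}+\sqrt\eta\,Z_{\mu i})\,s_i ,\tag{1}$$
where $\mathbf G$ (known) and $\mathbf Z$ (unknown) are independent standard Gaussian matrices.

A *non-adaptive* profile may be random, but is independent of $(\mathbf s,\mathbf G,\mathbf Z)$. In lower bounds we condition on it. In an *adaptive* profile, row $\mu$ may depend on the earlier rows of $\mathbf G$ and $\mathbf y$. Let ${\rm MSE}=\mathbb E\|\hat{\mathbf s}-\mathbf s\|^2/N$. We denote by $\mathcal E$ the $\limsup$, as $N\to\infty$, of its infimum over estimators and non-adaptive profiles. The adaptive counterpart is $\mathcal E_{\rm ad}$.

For each measurement define
$$V_\mu=\sum_i a_{\mu i}s_i^2,\qquad w_{\mu i}=\frac{a_{\mu i}s_i^2}{V_\mu},\qquad z_\mu=\frac{y_\mu-\sum_i\sqrt{a_{\mu i}}G_{\mu i}s_i}{\sqrt{\eta V_\mu}} .$$
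The derivative of its log-likelihood with respect to $\ln|s_i|$ is the score
$$\ell_{\mu i}(\mathbf s)=\frac{\sqrt{a_{\mu i}}\,G_{\mu i}s_i}{\sqrt{\eta V_\mu}}\,z_\mu+w_{\mu i}(z_\mu^2-1).\tag{2}$$
We set $w_{\mu i}=\ell_{\mu i}=0$ when $V_\mu=0$. Conditionally on $\mathbf s$, on the earlier measurements and on row $\mu$ of the profile,
$$\mathbb E\,\ell_{\mu i}=0,\qquad \mathbb E\,\ell_{\mu i}^2=-\mathbb E\,s_i\partial_i\ell_{\mu i}=w_{\mu i}/\eta+2w_{\mu i}^2 .\tag{3}$$

The replica MSE of [1] solves $E={\rm mmse}(m)$ with $m=\alpha/(\eta\rho+E)$. Here ${\rm mmse}(m)$ is the error for one component observed in Gaussian noise of variance $1/m$. For fixed $\alpha,\eta$ and $\rho\to0$, we have $m\ge\alpha/((1+\eta)\rho)$. It follows that ${\rm mmse}(m)\sim\rho/m$: reveal the support for the lower bound, and threshold at $m^{-2/5}$ for the upper bound. Our benchmark is therefore
$$E_{\rm iid}\sim\eta\rho^2/\alpha .\tag{4}$$

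## 3. Optimum reconstruction bounds

**Theorem 1.** For every $N$, every adaptive profile and every estimator,
$${\rm MSE}\ \ge\ \frac2\pi\,\frac{\rho^2}{\kappa\alpha+2\rho}.\tag{5}$$
For fixed $\eta$ and $\alpha/\rho\to\infty$, two rounds of measurements attain this bound:
$$\mathcal E_{\rm ad}\sim\frac2\pi\,\frac{\eta}{1+2\eta}\,\frac{\rho^2}{\alpha}.$$

The non-adaptive optimum has a variational description. A *row type* is a finite measure $\nu$ with compact support in $(0,\infty)$. Let $R_\nu=\sum_k a_kx_k^2$, where $(a_k)$ is a Poisson process of intensity $\nu$ and the $x_k$ are independent standard Gaussians. Define
$$J_\nu(x)=\int\mathbb E\big[w/\eta+2w^2\big]\,\nu(da),\qquad w=\frac{ax^2}{ax^2+R_\nu},$$
where the expectation is over $R_\nu$. Let $\mathcal J$ be the set of finite convex combinations of such functions, and put
$$C(\eta)=\inf_{J\in\mathcal J}\ \mathbb E\,\frac{x^2}{J(x)} .$$

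**Theorem 2.** For fixed $\eta$, as $\rho\to0$ and $\alpha/\rho\to\infty$, we have $\mathcal E\sim C(\eta)\rho^2/\alpha$. The constant satisfies
$$\frac2\pi\,\frac{(\kappa+3)^2}{(\kappa+1)(\kappa+2)^2}\ \le\ C(\eta)\ \le\ \inf_{0<p<2}\frac{m_p\,m_{2-p}}{\kappa-p}.\tag{6}$$
If also $c/\ln(1/\rho)\to\infty$, any constant larger than $C(\eta)$ is achieved with all non-zero variances in a fixed compact subset of $(0,\infty)$.

The exponent $p$ describes the tail of the matrix entries, and $p\to2$ returns the iid constant $\eta$. The Cauchy exponent $p=1$ gives $\frac2\pi\frac\eta{1+\eta}$. The ratio of the lower bound in (6) to this value is
$$1-\frac{5\kappa+13}{(\kappa+1)(\kappa+2)^2}\ \ge\ 1-5\eta^2 .$$
Cauchy tails are thus optimal up to a relative correction $O(\eta^2)$. The lower bound in (6) also exceeds $2/(\pi\kappa)$, so adaptivity helps strictly for every $\eta$.

We next keep $c$ fixed. Let ${\rm Li}_2(\lambda)=\sum_{k\ge1}\lambda^k/k^2$, and define $\lambda\in(0,1)$ and $\varepsilon(c)$ by
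$$c=\frac{\ln(1/\lambda)}{\pi^2/6-{\rm Li}_2(\lambda)},\qquad \varepsilon(c)=\lambda-c\big[\lambda+(1-\lambda)\ln(1-\lambda)\big].\tag{7}$$

**Theorem 3.** For fixed $c,\eta>0$ and $\alpha=c\rho$,
$$\varepsilon(c)\ \le\ \liminf_{\rho\to0}\frac{\mathcal E}{\rho}\ \le\ \sup_{0<\rho<1}\frac{\mathcal E}{\rho}\ \le\ \varepsilon(c)+\sqrt{\pi\eta/2}.$$

For example, $\varepsilon(1)\approx0.218$, $\varepsilon(2)\approx0.039$ and $\varepsilon(4)\approx0.0014$. As $c\to\infty$, (7) gives $c\lambda\to0$, and hence $\varepsilon(c)\sim\lambda\sim e^{-\pi^2c/6}$. The lower bound is the same for every $\eta>0$, although at $\eta=0$ any $c>1$ allows exact recovery.

Flat profiles, and seeded profiles with fixed variance ratios, are far from this optimum.

**Proposition 4.** Fix $c,\eta>0$ and let $\rho\to0$ with $\alpha=c\rho$. Suppose that the non-zero variances in each row of a non-adaptive profile differ by a factor at most $e^D$, where $\ln(1+D)=o(\ln(1/\rho))$. Then every estimator has ${\rm MSE}\ge(1-o(1))\rho$, uniformly in $N$.

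The rest of this section proves the lower bounds and (6). The matching constructions follow in Sections 4 and 5.

### 3.1 Fisher information

Put $J_N(x)=\frac\rho M\sum_{\mu,i}\mathbb E[\ell_{\mu i}^2\mid s_i=x]$. Let $v$ be $C^1$ away from $0$, with $|v(x)/x|+|v'(x)|=O(1+|x|)$. Then every adaptive profile satisfies
$${\rm MSE}\ \ge\ \frac{\rho^2(\mathbb E v)^2}{\alpha\,\mathbb E[v^2J_N/x^2]+\rho\,\mathbb E(v'-xv)^2}.\tag{8}$$

To prove this, condition on $S$. The joint density $P$ of the active values and the data is smooth in $\mathbf s$ off the coordinate hyperplanes. The rule that chooses the profile contributes no factor depending on $\mathbf s$. For $i\in S$ let
$$T_i=\frac{\partial_i\big(v(s_i)P\big)}{P}=v'(s_i)-s_iv(s_i)+\frac{v(s_i)}{s_i}\sum_\mu\ell_{\mu i}.$$
Integration by parts gives $\mathbb E[(\hat s_i-s_i)T_i\mid S]=\mathbb Ev$ for any estimator with finite MSE. To exclude boundary terms, first multiply $v$ by a smooth cutoff $\chi(n^{-1}\ln|x|)$; the corresponding $T_i$ converge in $L^2$.

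Given $\mathbf s$, the scores are martingale differences in $\mu$. Hence
$$\mathbb E\sum_{i\in S}T_i^2=K\,\mathbb E(v'-xv)^2+M\,\mathbb E[v^2J_N/x^2],$$
and Cauchy–Schwarz gives (8).

Since $\sum_iw_{\mu i}\le1$, equation (3) gives $\mathbb EJ_N\le\kappa$. For $v=|x|$ we have $(\mathbb Ev)^2=2/\pi$ and $\mathbb E(v'-xv)^2=2$. This proves (5).

Now let the profile be non-adaptive. Put $\nu_\mu=\rho\sum_{i:a_{\mu i}>0}\delta_{a_{\mu i}}$ and $R_{\mu i}=\sum_{j\ne i}a_{\mu j}s_j^2$. For $t>0$,
$$\mathbb Ee^{-tR_{\mu i}}=\prod_{j\neq i}\Big(1-\rho\,\mathbb E\big[1-e^{-ta_{\mu j}x^2}\big]\Big)\le e^\rho\,\mathbb Ee^{-tR_{\nu_\mu}} .$$
For $b>0$, both $b/(b+R)$ and its square are positive mixtures of the functions $e^{-tR}$. Therefore $J_N\le e^\rho M^{-1}\sum_\mu J_{\nu_\mu}$.

Fix $\theta\in(0,1)$ and let
$$J=\frac{1-\theta}M\sum_\mu J_{\nu_\mu}+\theta J_{\delta_1}\in\mathcal J .$$
As $R_{\delta_1}=0$ with probability $1/e$, we have $J\ge\theta\kappa/e$. The identity $x\partial_xw=2w(1-w)$ gives
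$$0\le xJ'(x)\le4J(x).\tag{9}$$
Thus $v=x^2/J$ is admissible, and $\mathbb E(v'-xv)^2$ is at most a constant $B_\theta$ that does not depend on the profile. By (8),
$$\frac{\alpha}{\rho^2}\,{\rm MSE}\ \ge\ \frac{(\mathbb Ev)^2}{e^\rho\,\mathbb Ev/(1-\theta)+B_\theta/c}.$$
The right side increases with $\mathbb Ev$, and $\mathbb Ev\ge C(\eta)$. Letting $\rho\to0$, $c\to\infty$ and then $\theta\to0$ proves the lower bound on $\mathcal E$ in Theorem 2.

### 3.2 The constant

Let $g_\nu(x)=\int\mathbb Ew\,\nu(da)$. The identity $x\partial_xw=2w(1-w)$ and Mecke's formula for Poisson processes give
$$J_\nu=\kappa g_\nu-xg_\nu',\qquad \mathbb Eg_\nu(x)=\mathbb P(R_\nu>0)\le1.\tag{10}$$
The differential equation and the bound $\mathbb Eg\le1$ extend to convex combinations. Since $g$ is bounded, $g(t)=t^\kappa\int_t^\infty J(x)x^{-\kappa-1}dx$ for $t>0$. By Fubini's theorem, $\mathbb Eg=\mathbb E[hJ]$, where
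$$h(x)=\int_0^1u^\kappa e^{x^2(1-u^2)/2}\,du\ \ge\ \frac{e^{x^2/(\kappa+3)}}{\kappa+1}.$$
The inequality is Jensen's, for the density $(\kappa+1)u^\kappa$. Cauchy–Schwarz now gives
$$\mathbb E\frac{x^2}{J}\ \ge\ \big(\mathbb E|x|\sqrt h\big)^2\ \ge\ \frac{2}{\pi(\kappa+1)}\Big(\frac{\kappa+3}{\kappa+2}\Big)^2 .$$

For the upper bound, first take the infinite measure $\nu(da)\propto a^{-1-p/2}da$, normalized so that $\psi(t):=\int(1-e^{-ta})\nu(da)=t^{p/2}$. Then $\mathbb Ee^{-tR_\nu}=\exp(-m_pt^{p/2})$, and
$$g_\nu(x)=\int_0^\infty x^2\psi'(tx^2)\,e^{-m_pt^{p/2}}dt=\frac{|x|^p}{m_p}.$$
Equation (10) still holds, so $J_\nu=(\kappa-p)|x|^p/m_p$. Its value $\mathbb E[x^2/J_\nu]$ is the one in (6).

Let $\nu_n$ be the restriction of $\nu$ to $[1/n,n]$. Since $R_{\nu_n}\le R_\nu$, monotone convergence gives $\liminf J_{\nu_n}\ge J_\nu$. Apply the reverse Fatou lemma to $x^2/[(1-\theta)J_{\nu_n}+\theta J_{\delta_1}]$ and let $\theta\to0$. This completes (6).

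The calculation explains the Cauchy tail. A row shares its information among the active components in proportion to $|s_i|^p$. Squared error is minimized by shares proportional to $|s_i|$, and $p=1$ produces these shares without knowledge of the signal.

### 3.3 Hidden components

We turn to the lower bound of Theorem 3. Order each row by decreasing variance, breaking ties arbitrarily. Call $i$ *hidden* if an active index precedes it in every row. This event is independent of $s_i$. Below, $i$ is uniform in $\{1,\dots,N\}$ and conditioned to be active, and $q$ is the probability that it is hidden.

**Hidden components cannot be estimated.** Let $\theta=(\ln(1/\rho))^{-2/3}$, with $\rho$ small enough that $\theta\le1/4$. Let $\mathcal B$ be the event that $i$ is hidden and $w_{\mu i}\le1-\theta$ for all $\mu$.

Suppose $k\ge1$ active indices precede $i$ in row $\mu$. Then $1-w_{\mu i}\ge\chi_k^2/(\chi_k^2+s_i^2)$, where $\chi^2_k$ is the sum of their squared values. This ${\rm Beta}(k/2,1/2)$ variable is below $\theta$ with probability at most $\theta^{k/2}$. Summing over $k$ and over the rows gives
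$$\mathbb P(i\text{ is hidden and }\mathcal B\text{ fails})\le2c\sqrt\theta .$$

On $\mathcal B$, let $L$ be the likelihood ratio of the data between $\mathbf s$ and the same signal with $s_i$ set to zero. The Kullback–Leibler divergence contributed by row $\mu$, averaged over $\mathbf G$, is
$$\frac12\Big[\ln(1-w_{\mu i})+\Big(1+\frac1\eta\Big)\frac{w_{\mu i}}{1-w_{\mu i}}\Big]\le\frac{\kappa w_{\mu i}}{2\theta}.$$
We have $\mathbb E\sum_\mu w_{\mu i}\le c$, and the negative part of $\ln L$ has mean at most 1. By Markov's inequality,
$$\mathbb P\big(\mathcal B,\ L>\rho^{-1/2}\big)\le\frac{\kappa c/\theta+2}{\ln(1/\rho)}\to0 .$$
Count the error both when $i$ is active and when it is not, and change measure in the second case:
$$\frac{\rm MSE}{\rho}\ \ge\ \mathbb E\Big[\mathbf 1_{\mathcal B}\Big((\hat s_i-s_i)^2+\frac{1-\rho}{\rho L}\hat s_i^2\Big)\Big]\ \ge\ \mathbb E\,\frac{\mathbf 1_{\mathcal B}\,s_i^2}{1+\rho L/(1-\rho)}\ \ge\ q-o(1).\tag{11}$$
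The second step minimizes over $\hat s_i$. The third uses the two probability bounds and $\mathbb Ex^4=3$. The $o(1)$ is uniform in $N$ and in the profile.

**Many components are hidden.** The function $f(t)=-\ln(1-e^{-t})$ is decreasing and is its own inverse. With $\Lambda=\ln(1/\lambda)$,
$$\int_0^\infty\min(f(t),\Lambda)\,dt=\int_0^\Lambda f(u)\,du=\frac{\pi^2}6-{\rm Li}_2(\lambda).$$
The first equation of (7) therefore reads
$$c\int_0^\infty\min(f(t),\Lambda)\,dt=\Lambda .\tag{12}$$
It has a unique positive solution, because $\Lambda^{-1}\int_0^\Lambda f$ decreases from $\infty$ to $0$.

Define $\omega(u)=\lambda u$ for $u\le\Lambda$, and $\omega(u)=\lambda(1+\Lambda)-e^{-u}$ for $u\ge\Lambda$. This function is increasing, concave and bounded by 1. It vanishes at $0$, so it is subadditive. Also $e^{-u}\ge\lambda(1+\Lambda)-\omega(u)$, by the tangent line at $\Lambda$. Consequently, for any $u_k\in[0,\infty]$,
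$$e^{-\sum_ku_k}\ \ge\ \lambda(1+\Lambda)-\sum_k\omega(u_k).\tag{13}$$
By (12) and $f(\Lambda)=-\ln(1-\lambda)$,
$$\lambda(1+\Lambda)-c\int_0^\infty\omega(f(t))\,dt=\lambda-c\int_0^{f(\Lambda)}(\lambda-1+e^{-t})\,dt=\varepsilon(c).\tag{14}$$

Let $r_{\mu i}$ be the number of indices that precede $i$ in row $\mu$. Harris's inequality states that increasing events of independent bits are positively correlated. So a given $i$ is hidden with probability at least
$$\prod_\mu\big(1-(1-\rho)^{r_{\mu i}}\big)\ \ge\ \exp\Big(-\sum_\mu f(\rho r_{\mu i})\Big).$$
Each row uses every rank once. Applying (13), averaging over $i$, and bounding the decreasing sum by an integral gives
$$q\ \ge\ \lambda(1+\Lambda)-\alpha\sum_{r\ge0}\omega(f(\rho r))\ \ge\ \varepsilon(c)-\alpha .$$
Since $\alpha=c\rho\to0$, (11) proves the lower bound of Theorem 3.

### 3.4 Dynamic range

We prove Proposition 4. Given $\mathbf s$, the rows are independent and $y_\mu\sim\mathcal N(0,(1+\eta)V_\mu)$. The chain rule for mutual information gives
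$$I(\mathbf s;\mathbf G,\mathbf y)\le\sum_\mu\Big[I(\mathbf s;y_\mu)+\tfrac12\ln(1+1/\eta)\Big].$$

Let $k$ be the binomial number of active indices with non-zero variance in row $\mu$, and let $\bar k$ be its mean. Given $k\ge1$, both $k/(1+\bar k)$ and its inverse have bounded mean, as does $|\ln(\chi_k^2/k)|$. Thus, given $V_\mu>0$, the variable $\ln y_\mu^2$ has mean distance at most $D+O(1)$ from some constant. Its differential entropy is then at most $\ln(1+D)+O(1)$, while its entropy given $\mathbf s$ is an absolute constant. The event $V_\mu>0$ carries at most $\ln 2$ of information, and the sign of $y_\mu$ carries none. Since the $s_i$ are independent,
$$\sum_iI(s_i;\hat s_i)\le M\big[\ln(1+D)+O(1)\big]=o\big(K\ln(1/\rho)\big).$$

Fix $b>0$. Put $\bar s_i=s_i\mathbf 1_{|s_i|\le b}$ and $\beta=\ln(1/\rho)/(2b^2)$. For every real $r$ and small $\rho$,
$$\mathbb Ee^{\beta(2r\bar s_i-r^2)}\le e^{-\beta r^2}+\rho e^{\beta(2b|r|-r^2)}\le1+\rho e^{2b}.$$
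The last step is immediate for $|r|\le1/\beta$. For larger $|r|$, the middle expression is at most $e^{-1/\beta}+\sqrt\rho\le1$. The Donsker–Varadhan inequality now gives
$$\beta\,\mathbb E\big[\bar s_i^2-(\hat s_i-\bar s_i)^2\big]\le I(s_i;\hat s_i)+\rho e^{2b}.$$
Summing over $i$ yields $\mathbb E\|\hat{\mathbf s}-\bar{\mathbf s}\|^2\ge\mathbb E\|\bar{\mathbf s}\|^2-o(K)$. The triangle inequality and $b\to\infty$ finish the proof. ∎

## 4. Matrices and reconstruction algorithm

### 4.1 Rows that locate the support

The construction aims at equality in (13).

**Lemma 5.** There is a random finite multiset $\Pi\subset(0,\infty)$, with intensity $c\,dt$, such that $\mathbb E\prod_{t\in\Pi}(1-e^{-t})=\varepsilon(c)$.

*Proof.* We work with the sizes $u=f(t)$, whose intensity must be $c\,du/(e^u-1)$. Sizes above $\Lambda$ are used as singletons. We pack the others into multisets of sum exactly $\Lambda$.

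Consider an interval in $(0,\infty)$ that is symmetric about $2^{-k}\Lambda$, for some $k\ge1$. Draw $u$ uniformly from it and take $2^{k-1}$ copies of the pair $\{u,\,2^{1-k}\Lambda-u\}$. This multiset has sum $\Lambda$ and uniform intensity on the interval.

Every interval $(0,b]$ with $b\le\Lambda$ is a countable disjoint union of such intervals. Indeed, choose $k$ with $2^{-k}\Lambda<b\le2^{1-k}\Lambda$, remove $(2^{1-k}\Lambda-b,\,b]$, and repeat. The decreasing density $c/(e^u-1)$ on $(0,\Lambda]$ is a positive mixture of indicators of intervals $(0,b]$. We therefore obtain a positive measure on multisets with the required intensity.

Including the singletons, its total mass is $c\Lambda^{-1}\int\min(f,\Lambda)$, which is 1 by (12). Every multiset used gives equality in (13), so (14) proves the lemma. ∎

Fix large $T$ and $\Gamma$. Each column draws an independent copy of $\Pi$ and discards the points above $T$, which leaves a bounded number of points. It sends each remaining point to an independent uniform row among $\lfloor cK\rfloor$ rows. If a column hits a row twice, keep its earlier point.

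In each row, sort the points by increasing $t$. The $k$-th column receives variance $\Gamma^{-2k}$, and columns absent from the row receive $0$. We call these *location rows*.

To decode a row with $y_\mu\neq0$, round $-\log_\Gamma|y_\mu|$ to the nearest integer $k$ and name its $k$-th column, if there is one. Let $\hat S$ be the set of named columns. For Theorem 3, use the first row that names $i$ and set
$$\hat s_i=\frac{G_{\mu i}\,\Gamma^ky_\mu}{G_{\mu i}^2+\eta},\tag{15}$$
clipped to $[-b,b]$ for a large $b$. Set $\hat s_i=0$ outside $\hat S$.

### 4.2 Rows that measure the amplitudes

Fix $J=\sum_k\pi_kJ_{\nu_k}\in\mathcal J$ with $\inf J>0$. This restriction does not change $C(\eta)$, since one can mix in a small multiple of $J_{\delta_1}$. Fix $\theta\in(0,1/4)$ and put $c'=(1-2\theta)c$.

A *row of type $\nu$* has iid variances, with law $\nu/K$ on $(0,\infty)$ and the remaining mass at $0$. We use three independent batches, with sizes rounded down.

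1. Take $\theta cK$ location rows, built with $\theta c$ in place of $c$. They give $\hat S$.

2. Take $\theta cK$ rows of type $\delta_1$. For $j\in\hat S$, select the first $n=\lfloor\theta c/6\rfloor$ rows that meet $\hat S$ only in $j$. Let $\tilde s_j$ be the average of $G_{\mu j}y_\mu$ over them. Set $\tilde s_j=0$ if there are too few such rows, or if $j\notin\hat S$.

3. Take $c'K$ rows, each of type $\nu_k$ with probability $\pi_k$. Let $U_i=\sum_\mu\ell_{\mu i}(\tilde{\mathbf s})$, summed over this batch, and output
$$\hat s_i=\tilde s_i\Big(1+\frac{U_i}{c'J(\tilde s_i)}\Big),\tag{16}$$
clipped to $[-c,c]$. Output $0$ if $\tilde s_i=0$.

## 5. Asymptotic analysis

We always let $N\to\infty$ first. The estimates are clipped, so convergence in law of the neighbourhood of a component implies convergence of its mean-squared error.

### 5.1 Location rows

In the limit, the points in a row form a Poisson process of rate $1/\rho$ on $(0,T]$, and those of active columns have rate 1. Any fixed number of distinct rows become independent. An active column's point at $t$ is thus the first active point of its row with probability $e^{-t}$, independently over its points. The column is first in none of its rows with probability
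$$\mathbb E\prod_{t\in\Pi,\ t\le T}(1-e^{-t}),$$
which decreases to $\varepsilon(c)$ as $T\to\infty$.

If the first active column of a row is $i$, at rank $k$, then by (1)
$$\Gamma^ky_\mu\to s_i(G_{\mu i}+\sqrt\eta Z_{\mu i})\neq0\qquad(\Gamma\to\infty).$$
A row with no active column has $y_\mu=0$. So the expected fraction of wrongly decoded rows tends to zero, and each such row affects at most two columns. For every $\rho$, suitable $T$ and $\Gamma$ therefore give
$$\limsup_N\ \mathbb E|\hat S\triangle S|/K\le2\varepsilon(c).\tag{17}$$

When the rows are decoded correctly, the row used in (15) depends only on the profile and on $S$. Letting $\Gamma\to\infty$ and then $b\to\infty$, the mean-squared error of a located component tends to
$$\mathbb E\Big(\frac{\sqrt\eta\,GZ-\eta}{G^2+\eta}\Big)^2=\mathbb E\frac{\eta}{G^2+\eta}\le\frac1{\sqrt{2\pi}}\int_{\mathbb R}\frac{\eta\,du}{u^2+\eta}=\sqrt{\frac{\pi\eta}2}.$$
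An active component that is not located has mean-squared error 1. This completes Theorem 3. ∎

### 5.2 The three batches

Let $c\to\infty$. Implied constants may depend on $J,\theta,\eta$, but not on $\rho$.

First analyze the *ideal run*, which uses $S$ in place of $\hat S$. Fix an active $i$. The rows of batch 3 that contain $i$ form a Poisson process, in which type $k$ and variance $a$ have intensity $c'\pi_k\nu_k(da)$. The other active entries of such a row form an independent Poisson process of intensity $\nu_k$. Call their indices the neighbours of $i$. In the limit they are distinct.

The index $i$ and each neighbour have a Poisson$(\theta c/e)$ number of usable rows in batch 2. Unless one of these numbers is below $n$, we have
$$\tilde s_j=s_j(1+\zeta_j).$$
Here $\zeta_j$ is an average of $n$ independent copies of $G(G+\sqrt\eta Z)-1$; we add dummy copies when rows are missing. The $\zeta_j$ are independent of one another, of $\mathbf s$ and of batch 3. They are centred, and every fixed $L^r$ norm is $O(c^{-1/2})$. Outside an event of probability $e^{-\Omega(c)}$, all these indices have enough rows and satisfy $|\zeta_j|\le1/2$.

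In a given row, put $u_j=\sqrt{a_j}s_j/\sqrt{V(\mathbf s)}$, so that $\sum_ju_j^2=1$. On the good event,
$$\frac{V(\tilde{\mathbf s})}{V(\mathbf s)}=\sum_ju_j^2(1+\zeta_j)^2\in\Big[\frac14,\frac94\Big],\qquad z(\tilde{\mathbf s})=\frac{z(\mathbf s)-\eta^{-1/2}\sum_jG_ju_j\zeta_j}{\sqrt{V(\tilde{\mathbf s})/V(\mathbf s)}} .$$
By (2), the score and its first two derivatives in $\zeta$ are bounded by a polynomial in $|z(\mathbf s)|$, $\sum_j|G_j|$ and the number of active entries. The sum runs over active entries, and the bound is uniform in $\mathbf s$. Taylor's formula gives
$$U_i=U_i^0+\zeta_i\sum_\mu s_i\partial_i\ell_{\mu i}+\sum_\mu\sum_{j\ne i}\zeta_j\,s_j\partial_j\ell_{\mu i}+\text{remainder},$$
where $U_i^0=\sum_\mu\ell_{\mu i}(\mathbf s)$.

Condition on $s_i$. The following estimates hold in every fixed $L^r$, uniformly in $s_i$.

- By (3), $U_i^0$ is a centred compound Poisson sum of variance $c'J(s_i)$. It has size $O(\sqrt c)$.
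- By (3), the coefficient of $\zeta_i$ is $-c'J(s_i)+O(\sqrt c)$.
- The double sum is a compound Poisson sum of rate $O(c)$, with centred terms of size $O(c^{-1/2})$. It is $O(1)$.
- On the good event, the remainder has a Poisson number of terms, of mean $O(c)$, each of size $O(1/c)$. It is $O(1)$.

The function $J$ is bounded above and below, and (9) gives $J(\tilde s_i)=J(s_i)(1+O(|\zeta_i|))$. On substituting into (16), the term linear in $\zeta_i$ cancels. Before clipping, and on the good event,
$$\frac{\hat s_i}{s_i}-1=\frac{U_i^0}{c'J(s_i)}+O_{L^2}(1/c).\tag{18}$$
The squared error never exceeds $(c+|s_i|)^2$. Hence the bad event and the clipping add only $e^{-\Omega(c)}$ to the mean-squared error.

We now compare with the actual run. Its output at $i$ can differ only if $\hat S\triangle S$ contains $i$, or meets a batch 3 row through $i$, or meets a batch 2 row through $i$ or a neighbour. These are $O(c^2)$ rows on average. Their profiles are independent of $\mathbf s$ and of batch 1, so any given index other than $i$ is met with probability $O(c^2/K)$.

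By (17), applied with $\theta c$, we have $\mathbb E|\hat S\triangle S|/K\le e^{-\Omega(c)}$. The two runs thus differ on an expected fraction $e^{-\Omega(c)}$ of the active components. Inactive components add at most $c^2\,\mathbb E|\hat S\setminus S|/N$ to the MSE. Altogether,
$$\frac{\mathcal E}{\rho}\le\frac1{c'}\,\mathbb E\frac{x^2}{J(x)}+O(c^{-3/2}).$$
Let $c\to\infty$, then $\theta\to0$, and optimize over $J$. This gives the upper bound of Theorem 2.

If $c/\ln(1/\rho)\to\infty$, use rows of type $\delta_1$ in batch 1 instead. Let $\hat S$ consist of the indices that lie in no row of this batch with $y_\mu=0$. Then $S\subseteq\hat S$ almost surely, and an inactive index survives with limiting probability $e^{-\theta c/e}$. Thus $\limsup_N\mathbb E|\hat S\triangle S|/K\le\rho^{-1}e^{-\theta c/e}=e^{-\Omega(c)}$, and the same proof applies. All non-zero variances now equal 1 or lie in the supports of the $\nu_k$. This completes Theorem 2. ∎

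### 5.3 Two rounds

Keep batches 1 and 2 as the first round. In the second round, measure each $i\in\hat S$ alone
$$n_i=\Big\lfloor c\Big(\theta+(1-4\theta)\frac{\min(|\tilde s_i|,c)}{m_1}\Big)\Big\rfloor$$
times. If $\sum_in_i>c'K$, skip this round and output zero.

In the ideal run, the law of large numbers for the iid variables $|s_i(1+\zeta_i)|$ gives
$$\sum_in_i\le\big(1-3\theta+O(c^{-1/2})\big)cK$$
with probability tending to one. The actual run changes an expected number $e^{-\Omega(c)}K$ of the $n_i$, each by $O(c^2)$. By Markov's inequality, the budget is exceeded with limiting probability at most $e^{-\Omega(c)}$.

Use (16) with $\kappa n_i$ in place of $c'J(\tilde s_i)$. Every row now has $w=1$, so its score has variance $\kappa$. Conditioning on the first round and expanding as before gives (18) with denominator $\kappa n_i$. By dominated convergence,
$$\limsup_{c\to\infty}\ \frac{c\,\mathcal E_{\rm ad}}{\rho}\le\frac1\kappa\,\mathbb E\frac{x^2}{\theta+(1-4\theta)|x|/m_1}\le\frac{m_1^2}{(1-4\theta)\kappa}.$$
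Since $m_1^2=2/\pi$, letting $\theta\to0$ completes Theorem 1. ∎

## 6. Conclusions

Under relative uncertainty and without additive noise, both limits found in [1] can be improved by the choice of variances. For very sparse signals we have determined by how much. At small $\eta$ and large $\alpha/\rho$, the floor drops by a factor $\pi/2$. With $c$ non-adaptive measurements per active component, the relative error drops from 1 to $\varepsilon(c)$, in the limit $\rho\to0$ followed by $\eta\to0$.

Theorems 1–3 also hold when the designer prescribes an arbitrary matrix $\mathbf F$ and the device applies $F_{\mu i}(1+\sqrt\eta Z_{\mu i})$. This is (1) with $G_{\mu i}=\pm1$. Their lower bounds use only $\mathbb EG_{\mu i}^2=1$, and the constructions are unchanged, with error $\eta/(1+\eta)$ in (15).

We have not found a closed form for $C(\eta)$, nor the optimum when $c$ and $\eta$ are both fixed. The trade-off with additive noise under a power constraint also remains open.
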